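# Oracle-Efficient Estimation of Panels with Factor Structures for Any Relative Size of $N$ and $T$

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper is concerned with the unit-specific slopes of a linear panel in which latent factors drive both the regressors and the residuals, and the idiosyncratic errors have serial and cross-sectional correlation of unknown form. The feasible GLS estimator of Avarucci and Zaffaroni is asymptotically normal when $T^3/N^2\to0$ and is in general inefficient. Its main competitors need $T/N^2\to0$. We construct an estimator that is asymptotically equivalent to GLS with known factors and known error covariance, as $N$ and $T$ diverge at arbitrary rates, for every unit whose leverage among the regressors' loadings vanishes. Whatever these loadings are, this covers all but an arbitrarily slowly growing number of units. A lower bound shows that the leverage condition is necessary. For every unit, the estimator attains the minimax rate $T^{-1/2}+N^{-1}$.

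## 1 Introduction

This paper asks when the slope of a single unit in a large panel can be estimated as accurately as if the latent factors, and the serial covariance of that unit's error, were known. The factors enter both the regressors and the residuals, so ordinary least squares is inconsistent. Their number is unknown, and so is the pattern of dependence between the $N$ units and across the $T$ periods.

Avarucci and Zaffaroni (2019), henceforth AZ, weight the data by the inverse of the cross-sectional covariance matrix of the least squares residuals. Their main result, Theorem 3.2, gives consistency when $T/N\to0$ and asymptotic normality when $T^3/N^2\to0$. The weighting matrix is common to all units and is built from inconsistent estimates, so the estimator is not efficient in general. The published version (Avarucci and Zaffaroni, 2023) extends the approach to a class of weighted estimators. Our references are to the 2019 version.

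We show that the answer to our question is governed by one number. Let $\Gamma_j$ be the loadings of the regressors of unit $j$ on the $M$ factors, and define the *leverage* of unit $i$ by
$$
\ell_i=\Big\|\Gamma_i'\Big(\sum_{j\ne i}\Gamma_j\Gamma_j'+\frac{N^2}{T}I_M\Big)^{-1}\Gamma_i\Big\|. \tag{1}
$$
We obtain four results, with no growth condition other than $\min(N,T)\to\infty$.

First, if $\ell_i\to0$, a feasible estimator is asymptotically equivalent to the oracle GLS estimator and yields standard normal inference. It needs neither $M$ nor a bound on $M$.

Second, the condition is mild. It holds for all units if $T/N^2\to0$, and also if the smallest eigenvalue of $\sum_j\Gamma_j\Gamma_j'$ diverges at any rate. In every panel, at most $M(1+1/\epsilon)$ units have $\ell_i>\epsilon$.

Third, the condition is necessary. If $\ell_i\not\to0$, no estimator is equivalent to the oracle in all the models with the given $\Gamma_j$.

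Fourth, whatever the leverage, our estimator converges at the minimax rate $T^{-1/2}+N^{-1}$.

Two lines of earlier work are closest to ours. The first estimates the factors, or proxies them, and then treats them as observed. It includes common correlated effects (Pesaran, 2006), iterated principal components (Song, 2013, extending Bai, 2009), and the two-step likelihood method of Li, Cui and Lu (2020). Their limit theory for individual slopes assumes $T/N^2\to0$, because the error in the factors leaves a bias of order $1/N$. We determine exactly when this restriction can be dispensed with.

The second line uses moment conditions that are free of that bias. Juodis and Sarafidis (2022) do so for a common slope. Kaddoura (2026) estimates individual slopes with $N$ fixed, by proxying the factors with one group of units and instrumenting the proxy with another. The errors of the two groups must be known to be uncorrelated with each other and, in part, with those of the unit of interest. We need $N\to\infty$, however slowly, but no such groups have to exist. Kaddoura also shows that without his restrictions a change in loadings can be hidden in the error covariances. Our lower bound is a quantitative, large-$N$ use of that mechanism.

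Several other ingredients have precedents. Instrumenting one noisy measurement by another is classical (Madansky, 1964). Our starting values use AZ's observation that the inverse of a covariance matrix with a factor structure nearly annihilates the factors. Proxies with bounded weights appear in Pesaran (2006) and Fan and Liao (2022). For common slopes, Chen and Freeman (2026) use the covariances between the regressors and the outcome factors, and Armstrong, Weidner and Zeleneev (2022) choose weights that trade variance against worst-case bias. Adaptation to unknown serial correlation goes back to Hannan (1963).

Section 2 sets out the model, and Section 3 the estimator and the theorems. Section 4 explains the main devices and Section 5 discusses efficiency and scope. Section 6 concludes. All proofs are in Appendices A and B.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathcal M_A$ for the projector on the orthogonal complement of the columns of $A$. Inequalities between symmetric matrices are in the semidefinite order. The positive constants $c,C$ may change from line to line and do not depend on $N$, $T$ or the unit. All limits are taken as $m=\min(N,T)\to\infty$.

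## 2 Model: definitions and assumptions

For $j=1,\dots,N$,
$$
\mathbf y_j=\mathbf D\alpha_j+\mathbf X_j\beta_j+\mathbf Fb_j+\boldsymbol\varepsilon_j,\qquad
\mathbf X_j=\mathbf D\Delta_j+\mathbf F\Gamma_j+\mathbf V_j. \tag{2}
$$
We observe the $T\times1$ vectors $\mathbf y_j$, the $T\times K$ matrices $\mathbf X_j$ and the $T\times S$ matrix $\mathbf D$. The $T\times M$ matrix $\mathbf F$ is latent. The dimensions $K,M,S$ are fixed. All parameters, and the index $i$ of the unit of interest, may vary with $(N,T)$.

**Assumption 2.1 (idiosyncratic errors).** $\varepsilon_{jt}=\sum_{k=1}^N\sum_{u\ge0}\psi_{jku}\eta_{k,t-u}$, where the $\eta_{kt}$ are independent with zero mean, unit variance and $\mathbb E\eta_{kt}^4\le C$. Moreover,
$$
\max_j\sum_{k,u}(1+u)|\psi_{jku}|\le C,\qquad \max_k\sum_{j,u}|\psi_{jku}|\le C,\qquad \Xi_j:=\mathbb E\boldsymbol\varepsilon_j\boldsymbol\varepsilon_j'\ge cI_T .
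$$

**Assumption 2.2 (regressor innovations).** The rows $v_{jt}'$ of $\mathbf V_j$ have zero mean and $\mathbb Ev_{jt}v_{jt}'\ge cI_K$. With each $p_r$ ranging over the triples (unit, period, coordinate),
$$
\max_{p_1}\Big\{\sum_{p_2}|\mathrm{cov}(v_{p_1},v_{p_2})|+\sum_{p_2,p_3,p_4}|\mathrm{cum}(v_{p_1},v_{p_2},v_{p_3},v_{p_4})|\Big\}\le C .
$$

**Assumption 2.3 (factors and independence).** The three arrays $(\mathbf D,\mathbf F)$, $\{v_{jt}\}$ and $\{\eta_{jt}\}$ are mutually independent. With probability tending to one, $cI_M\le\mathbf F'\mathcal M_{\mathbf D}\mathbf F/T\le CI_M$.

**Assumption 2.4 (loadings).** The loadings are non-random, $\|b_j\|+\|\Gamma_j\|\le C$, and $N^{-1}\sum_jb_jb_j'\ge cI_M$.

**Remark 2.1.** These conditions are weaker than those used by AZ, whose bounds we read as uniform and whose common regressors we read as exogenous. Their errors correspond to $\psi_{jku}=r_{jk}\phi_{ku}$, and the bound on $\Xi_j$ is their Remark 2.3. We need four moments, against their six for $\eta$ and cumulants up to order fourteen for $v$. We also drop the rank conditions that their Assumptions 2.4 and 2.5 place on the least squares residuals and on the loadings of those residuals. Nothing is assumed about the rank or the strength of the $\Gamma_j$.

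## 3 Estimators: definitions and asymptotics

Our benchmark is the oracle estimator $\hat\beta_i^{\,or}$. It is the coefficient of $\mathbf X_i$ in the GLS regression of $\mathbf y_i$ on $(\mathbf X_i,\mathbf D,\mathbf F)$ with the true covariance matrix $\Xi_i$.

To define the feasible estimator, remove the common regressors and rescale:
$$
(y_j,X_j,F,V_j,e_j)=T^{-1/2}\mathcal M_{\mathbf D}(\mathbf y_j,\mathbf X_j,\mathbf F,\mathbf V_j,\boldsymbol\varepsilon_j).
$$
Set $X=(X_1,\dots,X_N)$, $\kappa=\log m$ and $\rho=N^2/T$.

**Step 1 (starting values).** Let $W_0=(I_T+m^{1/4}XX'/N)^{-1}$. Let $J_0$ be the set of units with $\|X_j\|\le\kappa$ and $X_j'W_0X_j\ge I_K/\kappa$. For these units, put $\beta_j^{(0)}=(X_j'W_0X_j)^{-1}X_j'W_0y_j$.

**Step 2 (weights).** Let $\hat U$ have columns $\hat u_j=y_j-X_j\beta_j^{(0)}$ for $j\in J_0$ and $\hat u_j=0$ otherwise. Let $\hat F$ collect the left singular vectors of $\hat U/\sqrt N$ whose singular values exceed $1/\kappa$. Put
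$$
h_j=\frac{\hat F'\hat u_j}{N\max(1,\|\hat F'\hat u_j\|)} .
$$

**Step 3 (iteration).** For $k=0,1,\dots,n$, where $n=\lceil\log T\rceil$, form the proxy
$$
P=\sum_{j\in J_k}\big(y_j-X_j\beta_j^{(k)}\big)h_j' .
$$
For each $j$ such that $\kappa^{-2}I\le(X_j,P)'(X_j,P)\le\kappa^2I$, choose the $T\times K$ instrument $Z_j=X_ja_0+Xa+Pd$ by solving
$$
s_j^2=\min_{a_0,a,d}\Big\{\|a\|_F^2+\rho^{-1}\|d\|_F^2:\ X_j'Z_j=I_K,\ P'Z_j=0\Big\}. \tag{3}
$$
Put $\beta_j^{(k+1)}=Z_j'y_j$, and let $J_{k+1}$ consist of those of these units that have $s_j\le1$.

Problem (3) has a closed form. Let $\tilde P=\mathcal M_{X_j}P$. The first constraint gives $Z_j=X_j(X_j'X_j)^{-1}+\mathcal M_{X_j}(Xa+Pd)$, and the minimum-norm solution of the second is
$$
a=X'\tilde P\mu,\qquad d=\rho\tilde P'\tilde P\mu,\qquad
\mu=-\{\tilde P'(XX'+\rho PP')\tilde P\}^{-1}P'X_j(X_j'X_j)^{-1}. \tag{4}
$$

**Step 4 (GLS correction).** Take $P$, $Z_i$, $s_i$ and $\tilde\beta_i=Z_i'y_i$ from the last round. Put $\tilde V=\mathcal M_PX_i$ and $\tilde e=\mathcal M_P(y_i-X_i\tilde\beta_i)$. Let $L_t$ be the $T\times T$ matrix with ones on its $t$th diagonal and zeros elsewhere, and set
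$$
\hat W=\Big\{\sum_{|t|<\kappa}\Big(1-\frac{|t|}{\kappa}\Big)(\tilde e'L_t\tilde e)L_t\Big\}^{-1},\qquad \hat Q_i=\tilde V'\hat W\tilde V .
$$
The estimator is
$$
\hat\beta_i=\tilde\beta_i+\mathbb 1\{s_i\le1\}\,\hat Q_i^{-1}(\tilde V'\tilde V)Z_i'\hat W\tilde e. \tag{5}
$$
If a quantity required in (5) is undefined, set $\hat\beta_i=0$. The proofs show that the probability of this event vanishes.

**Theorem 3.1.** *Let Assumptions 2.1–2.4 hold and let $\min(N,T)\to\infty$.*

*(i) $\hat\beta_i-\beta_i=O_p(T^{-1/2}+N^{-1})$.*

*(ii) If $\mathbf V_i$ is independent of $(\mathbf V_j)_{j\ne i}$, then $\hat\beta_i-\beta_i=O_p\big(\sqrt{(1+\ell_i)/T}\big)$.*

*(iii) If $\ell_i\to0$, then, whether or not the independence in (ii) holds,*
$$
\sqrt T\,(\hat\beta_i-\hat\beta_i^{\,or})\xrightarrow{p}0,\qquad
(T\hat Q_i)^{1/2}(\hat\beta_i-\beta_i)\xrightarrow{d}\mathcal N(0,I_K),
$$
*and $\hat Q_i-\mathbf V_i'\Xi_i^{-1}\mathbf V_i/T\xrightarrow{p}0$.*

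**Corollary 3.2.** *Under Assumptions 2.1–2.4, the conclusions of Theorem 3.1(iii) hold*

*(a) for all units, if $\lambda_{\min}(\sum_j\Gamma_j\Gamma_j')+N^2/T\to\infty$;*

*(b) with no further condition, for all units other than the $k_N$ with the largest leverage, where $k_N\to\infty$ is arbitrary.*

*In both cases the convergence in probability and in distribution is uniform over the units concerned.*

**Remark 3.1.** In part (b), $T$ may grow exponentially in $N$, or $N$ exponentially in $T$. By comparison, AZ's estimator is defined only if $N\ge T-S$.

The next theorem shows that each part of Theorem 3.1 is sharp.

**Theorem 3.3.** *Fix any loadings that satisfy Assumption 2.4. For large $m$ there are two sequences of Gaussian models, $\mathbb P_0$ and $\mathbb P_1$, that satisfy Assumptions 2.1–2.4 and have independent $\mathbf V_1,\dots,\mathbf V_N$. Both have the given loadings, except that under $\mathbb P_1$ the vector $b_i$ is changed by $o(1)$. Under both, $\sqrt T(\hat\beta_i^{\,or}-\beta_i)\xrightarrow{d}\mathcal N(0,I_K)$. For every estimator $\check\beta$:*

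*(i) $\max_{r=0,1}\mathbb P_r\big(\|\check\beta-\beta_i\|\ge\tfrac12\sqrt{(1+\ell_i)/T}\big)\ge\tfrac14$;*

*(ii) if $\sqrt T(\check\beta-\beta_i)\xrightarrow{d}\mathcal N(0,\Sigma)$ under both models, with $\Sigma>0$, then $\lambda_{\max}(\Sigma)\ge1+\limsup\ell_i$.*

**Remark 3.2.** Fix the array $(\Gamma_j)$. By Theorems 3.1(iii) and 3.3(ii), an estimator that is equivalent to the oracle in every model satisfying our assumptions exists *if and only if* $\ell_i\to0$.

Now take $\|\Gamma_i\|=1$ and $\Gamma_j=0$ for $j\ne i$. Then $(1+\ell_i)/T=T^{-1}+N^{-2}$, so the rate in Theorem 3.1(i) is minimax. In particular, $T/N^2\to0$ is necessary and sufficient for an oracle result that covers every unit under every array of loadings.

## 4 Technical contributions

This section gives the intuition for the proofs.

The first device is to build the proxy from residuals alone. At the true slopes, its noise is an average of the $e_j$, which are independent of all the regressors. The component $Xa$ of the instrument is therefore valid under any cross-sectional correlation, and costs a variance of order $\|a\|^2/T$. The component $Pd$ is correlated with the error and costs a bias of order $\|d\|/N$. Problem (3) minimizes the total cost, since
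$$
s_j^2/T=\|a\|_F^2/T+\|d\|_F^2/N^2 .
$$
It does so without deciding on which factors the regressors load strongly. The leverage (1) is a population counterpart of $s_i^2$.

The second device is a contraction. Errors in the slopes contaminate the proxy with an average of the $V_j$. Up to logarithms, this average is smaller than the slope errors by a factor $m^{-1/4}$. Hence $\log T$ rounds make it $o_p(T^{-1/2})$, however large $T$ is relative to $N$. Units with large $s_j$ are left out of the proxy because their slopes need not be estimable at rate $\sqrt T$.

The third device avoids sample splitting. The noise relevant to unit $j$ is collected in one random seminorm, after which the analysis of each round is deterministic. A series expansion of $\hat W$ controls the same seminorm at the estimated weighting matrix.

## 5 Discussion

### 5.1 Efficiency

The variances of AZ's feasible and unfeasible GLS estimators both have the form
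$$
(\mathbf V_i'W\mathbf V_i)^{-1}\mathbf V_i'W\Xi_iW\mathbf V_i(\mathbf V_i'W\mathbf V_i)^{-1},
$$
where $W$ is the inverse of a cross-sectional average of covariance matrices. Least squares with known factors corresponds to $W=I_T$. By Aitken's inequality, each is at least $(\mathbf V_i'\Xi_i^{-1}\mathbf V_i)^{-1}$, the variance in Theorem 3.1(iii).

The gain can be large. Let $\varepsilon_{it}$ be a first-order autoregression with coefficient $\phi$, and let all the other idiosyncratic series be white noise. The limiting ratio of the variances is then $(1+\phi^2)/(1-\phi^2)$. AZ conjecture in their Section 6.3 that iterating their estimator brings it close to the unfeasible one. We do not study that iteration, but our estimator weakly improves on its conjectured limit.

### 5.2 Scope

Like AZ, we need strong factors in the residuals, and regressors that are independent of the errors of all units. Lagged dependent variables are therefore not covered. The benchmark is single-equation GLS, and a system estimator that knew the cross-sectional covariances could do better. The tuning sequences were chosen to keep the proofs simple, and we make no claim about small samples.

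## 6 Concluding remarks

Efficient inference on an individual slope does not require the cross-section to be large relative to the time dimension. It requires that the unit's regressors have negligible leverage, which is true of nearly all units in any panel satisfying our assumptions. For the remaining units no method matches the oracle in general, and the proposed estimator retains the minimax rate.

# Appendices

## A Central lemmas

By Assumption 2.3 we may condition on $(\mathbf D,\mathbf F)$ and treat it as non-random, with $cI\le F'F\le CI$. Every bound below is uniform over such values. Replace $F,b_j,\Gamma_j$ by $F(F'F)^{-1/2}$, $(F'F)^{1/2}b_j$, $(F'F)^{1/2}\Gamma_j$. This preserves the data and Assumption 2.4, and changes $\ell_i$ by a factor bounded above and below. We thus assume $F'F=I_M$.

Put $B=(b_1,\dots,b_N)'$, $\Gamma=(\Gamma_1,\dots,\Gamma_N)$, $V=(V_1,\dots,V_N)$ and $E=(e_1,\dots,e_N)$, so that
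$$
y_j=X_j\beta_j+Fb_j+e_j,\qquad X=F\Gamma+V .
$$
Let $\iota_j$ be the $NK\times K$ selection matrix with $X\iota_j=X_j$, and let $1_j$ be the $j$th coordinate vector of $\mathbb R^N$. Set $\omega^2=1+\sqrt\rho$, and note that $\omega^2/N\le2m^{-1/2}$.

**Lemma A.1 (moments).** *Let $z$ stack all the $\varepsilon_{jt}$, or all the $v_{jt}$. Then $\|\mathrm{var}(z)\|\le C$, and $\mathrm{var}(z'Az)\le C\|A\|_F^2$ for non-random $A$. Further, let $U$ be $E$ or $V$, let $\Phi$ and $W$ be non-random, and let $G$ be independent of $U\Phi$. Then:*

*(a) $\mathbb E\|G'U\Phi\|_F^2\le CT^{-1}\|\Phi\|_F^2\,\mathbb E\|G\|_F^2$. In particular, $\mathbb E\|U\Phi\|_F^2\le C\|\Phi\|_F^2$.*

*(b) $\mathbb E\|\Phi'(U'WU-\mathbb EU'WU)\Phi\|_F^2\le CT^{-1}\|W\|^2\|\Phi\|_F^4$.*

*(c) $\mathbb E\|U\|^2\le C\omega^2$.*

*(d) The $N\times N$ matrix $\mathcal E(W)$ with $(k,l)$ entry $\mathrm{tr}(W\,\mathbb Ee_le_k')$ has absolute column sums at most $C\|W\|$, for every $W$.*

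*(e) Call unit $j$ regular if $\|V_j\|\le C_1$ and $V_j'\mathcal M_FV_j\ge c_1I$. For suitable constants $c_1,C_1$, each unit is regular with probability at least $1-C/T$.*

*Proof.* The array that maps $\eta$ to $\varepsilon$ has bounded absolute row and column sums. By multilinearity of cumulants, $\varepsilon$ therefore satisfies the summability condition of Assumption 2.2. In both cases $\Sigma_z=\mathrm{var}(z)$ has bounded absolute row sums, and hence bounded norm. Next,
$$
\mathrm{var}(z'Az)=\mathrm{tr}(A\Sigma_zA'\Sigma_z)+\mathrm{tr}(A\Sigma_zA\Sigma_z)+\sum A_{p_1p_2}A_{p_3p_4}\mathrm{cum}(z_{p_1},\dots,z_{p_4}).
$$
Each term is at most $C\|A\|_F^2$, the last because $2|A_{p_1p_2}A_{p_3p_4}|\le A_{p_1p_2}^2+A_{p_3p_4}^2$.

Parts (a) and (b) follow entry by entry, using $\|\mathcal M_{\mathbf D}W\mathcal M_{\mathbf D}\|_F^2\le T\|W\|^2$ for (b). They give $\|\mathbb EU'U\|\le C$ and $\mathbb E\|U'U-\mathbb EU'U\|_F\le C\sqrt\rho$, which proves (c).

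In (d), the $(k,l)$ entry is at most $\|W\|\,\|\mathbb E\boldsymbol\varepsilon_l\boldsymbol\varepsilon_k'\|\le\|W\|\sum_t|\mathrm{cov}(\varepsilon_{l0},\varepsilon_{kt})|$ in absolute value. The sum of these bounds over $k$ is at most $C\|W\|$.

For (e), the mean of $\mathbf V_j'\mathbf V_j/T$ lies between $cI$ and $CI$, and its entries have variance $O(1/T)$. The matrix $\mathbf V_j'\mathbf V_j/T-V_j'\mathcal M_FV_j$ is positive semidefinite with expected trace $O(1/T)$. The Chebyshev and Markov inequalities complete the proof. ∎

We now collect the noise terms. Let $H$ and $H_0$ be the matrices with $j$th rows $h_j'$ and $b_j'/\{N\max(1,\|b_j\|)\}$. All these rows have norm at most $1/N$. Let $\Pi_j$ be the orthogonal projector on the column space of $X'(X_j,F)$, which has dimension at most $K+M$. Define
$$
G_j=(X_j,\ F,\ \omega^{-1}V\Pi_j,\ N^{-1/2}V),\qquad \Phi_j=(1_j,\ \sqrt\kappa H_0,\ N^{-1/2}I_N).
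$$
Then $G_j$ is independent of $E$, with $\mathbb E\|G_j\|_F^2\le C$, and $\Phi_j$ is non-random, with $\|\Phi_j\|_F^2\le3$. For a $T\times T$ matrix $W$, put
$$
\zeta_j(W)=\|W\|+\|We_j\|+\sqrt T\Big\{\|G_j'WE\Phi_j\|_F+\|\Phi_j'(E'WE-\mathcal E(W))\Phi_j\|_F+\frac{\|F'WV\|_F}{\sqrt N}\Big\}.
$$
This is a random seminorm in $W$, and Lemma A.1 gives
$$
\mathbb E\zeta_j(W)^2\le C\|W\|^2\quad\text{for non-random }W. \tag{A.1}
$$
By the same lemma,
$$
\chi:=1+\frac{\|V\|+\|E\|}{\omega}+\frac{\|X'E\|_F}{\sqrt\rho}=O_p(1).
$$
Put $\nu=\chi\omega/\sqrt N$, so that $\nu\le2\chi m^{-1/4}$.

Round $k$ of Step 3 starts from the *state* $(J,\delta)$, where $J=J_k$ and $\delta_j=\beta_j^{(k)}-\beta_j$ for $j\in J$. Write $\|\delta\|_N^2=N^{-1}\sum_{j\in J}\|\delta_j\|^2$. A state is *admissible* if $|J^c|\le N/\kappa$ and $\|\delta\|_N\le1/\kappa$.

Multiplying $\hat F$ on the right by an orthogonal matrix rotates $H$ and $P$ and changes no estimate. We therefore choose the rotation of $\hat F$ that is closest to $F$.

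**Lemma A.2 (starting values).** *Let $\Omega$ be the event on which $\hat F$ has $M$ columns, the initial state is admissible, at most $N/(2\kappa)$ units are not regular, and*
$$
\sqrt N\|H-H_0\|_F\le1/\kappa,\qquad \chi\le\kappa,\qquad N^{-1}\sum_j\zeta_j(I)^2\le\kappa^2 .
$$
*Then $\mathbb P(\Omega)\to1$.*

*Proof.* The last two conditions follow from $\chi=O_p(1)$ and (A.1). The fraction of units that are not regular is $O_p(1/T)$.

We have $XX'\le2F\Gamma\Gamma'F'+2VV'$ and $\|V\|^2/N=O_p(m^{-1/2})$. With probability tending to one, therefore, $W_0^{-1}\le2I+Cm^{1/4}FF'$, and so $W_0\ge\mathcal M_F/2$. On this event, for large $m$, every regular unit belongs to $J_0$. Hence $|J_0^c|/N=O_p(1/T)$.

A singular value $\sigma$ of $X$ gives the singular value $\sigma/(1+m^{1/4}\sigma^2/N)$ of $W_0X$, so $\|W_0X\|^2\le Nm^{-1/4}$. Thus
$$
\sum_j\|X_j'W_0Fb_j\|^2\le C\|X'W_0F\|_F^2\le CNm^{-1/4}.
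$$
Also, $\mathbb E\|X_j'W_0e_j\|^2\le C/T$ by Lemma A.1(a). The initial state therefore has $\|\delta\|_N=O_p(\kappa m^{-1/8})$, and
$$
\epsilon:=\frac{\|\hat U-FB'\|}{\sqrt N}\le\frac{\|E\|}{\sqrt N}+\kappa\|\delta\|_N+C\sqrt{\frac{|J_0^c|}{N}}=O_p(\kappa^2m^{-1/8})=o_p(1/\kappa).
$$

The matrix $FB'/\sqrt N$ has rank $M$, and its nonzero singular values are bounded away from zero. By Weyl's inequality, $\hat F$ has $M$ columns with probability tending to one, and then $\|\mathcal M_{\hat F}FB'\|\le2\epsilon\sqrt N$. It follows that $\|\hat F-F\|\le\sqrt2\|\mathcal M_{\hat F}F\|\le C\epsilon$ and $\|\hat U'\hat F-B\|_F\le C\epsilon\sqrt N$. Projection on the unit ball is 1-Lipschitz, so $\sqrt N\|H-H_0\|_F\le C\epsilon$. ∎

Lemmas A.3–A.5 are deterministic. They hold on $\Omega$, for all $m$ above a non-random threshold, and simultaneously for all admissible states. On $\Omega$ we have $\nu\le2\kappa m^{-1/4}$, so $\nu\kappa^q\to0$ for every fixed $q$.

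Let $H_J$ be $H$ with the rows outside $J$ set to zero. The proxy can be written
$$
P=FA+\Upsilon,\qquad \Upsilon=EH_J-R,\qquad A=B'H_J-\sum_{j\in J}\Gamma_j\delta_jh_j',\qquad R=\sum_{j\in J}V_j\delta_jh_j' .
$$
Put $r=\|R\|$.

**Lemma A.3 (proxy).** *(i) We have $\|A\|+\|A^{-1}\|\le C$ and*
$$
r\le\nu\|\delta\|_N,\quad \|\Upsilon\|\le\nu,\quad \|\mathcal M_PF\|\le C\nu,\quad \|X'\Upsilon\|\le C\sqrt N(\chi T^{-1/2}+r).
$$
*If $j$ is regular, the singular values of $(V_j,F)$ and of $(X_j,P)$ lie in $[c,C]$.*

*(ii) Let $\gamma_j=A^{-1}b_j$, $u_j^\circ=e_j-EH_J\gamma_j$ and $u_j^*=u_j^\circ+R\gamma_j$. Then*
$$
y_j=X_j\beta_j+P\gamma_j+u_j^*, \tag{A.2}
$$
*and for every $W$,*
$$
\|G_j'We_j\|+\|G_j'Wu_j^\circ\|+\sqrt\kappa\,\|G_j'WEH_J\|\le C\zeta_j(W)T^{-1/2}, \tag{A.3}
$$
$$
\|\Upsilon'Wu_j^\circ\|\le C\zeta_j(W)\{N^{-1}+(\kappa T)^{-1/2}+r\}. \tag{A.4}
$$

*Proof.* (i) Admissibility gives $\sqrt N\|H_J-H_0\|_F\le2\kappa^{-1/2}$ and $\|A-B'H_0\|\le C\kappa^{-1/2}$. By Assumption 2.4, $cI\le B'H_0\le CI$, which bounds $A$ and its inverse.

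The matrix that stacks the $\delta_jh_j'$ has Frobenius norm at most $\|\delta\|_N/\sqrt N$. Moreover, $\|H_J\|\le N^{-1/2}$, $\|X\|\le C\sqrt N$ and $\mathcal M_PF=-\mathcal M_P\Upsilon A^{-1}$. The four displayed bounds follow from these facts and the definition of $\chi$.

Regularity directly bounds the singular values of $(V_j,F)$ from above and below. The matrix $(X_j,FA)$ equals $(V_j,F)$ times a bounded matrix with bounded inverse, and it is within $\nu$ of $(X_j,P)$.

(ii) Equation (A.2) follows from $F=(P-\Upsilon)A^{-1}$. Write $H_J=\Phi_j\Theta$, where $\Theta$ stacks $0$, $\kappa^{-1/2}I_M$ and $\sqrt N(H_J-H_0)$. Then $\|\Theta\|\le3\kappa^{-1/2}$, which gives (A.3).

Next, $u_j^\circ=Ew$ with $w=1_j-H_J\gamma_j$. The vector $w$ has bounded $\ell^1$ norm, and equals $\Phi_j$ times a bounded vector. Hence
$$
\|H_J'(E'WE-\mathcal E(W))w\|\le C\zeta_j(W)(\kappa T)^{-1/2},\qquad \|H_J'\mathcal E(W)w\|\le C\|W\|/N .
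$$
The second bound uses Lemma A.1(d) and $\|h_k\|\le1/N$. Finally, $\|R'Wu_j^\circ\|\le r(\|We_j\|+C\nu\|W\|)$. Adding the three bounds gives (A.4). ∎

**Lemma A.4 (instrument).** *Suppose that the singular values of $(X_j,P)$ lie in $[1/\Lambda,\Lambda]$, where $\chi\le\Lambda\le\kappa$. Write $\lesssim$ for inequality up to a factor $C\Lambda^C$. For the solution of (3), put*
$$
\tau=s_j+\sqrt{s_j},\quad g=\Gamma a+Ad,\quad Z^*=X_ja_0+Fg,\quad Z^{LS}=\mathcal M_PX_j(X_j'\mathcal M_PX_j)^{-1},
$$
*so that $Z_j=Z^*+Va+\Upsilon d$. Then:*

*(i) $\|d\|\le\sqrt\rho\,s_j\lesssim1$;*

*(ii) $\|a_0\|+\|g\|+\|Z_j\|\lesssim1+\tau$ and $\|Z_j-Z^*\|+\|Z_j-Z^{LS}\|\lesssim\tau+\nu$;*

*(iii) for every $W$,*
$$
\|Z_j'Wu_j^*-Z^{*\prime}We_j\|\lesssim\zeta_j(W)\{(\tau+\kappa^{-1/2})T^{-1/2}+(1+\tau)r\}, \tag{A.5}
$$
$$
\|Z_j'Wu_j^*\|\lesssim\zeta_j(W)(1+\tau)(T^{-1/2}+r). \tag{A.6}
$$

*Proof.* Write $s=s_j$, $\zeta=\zeta_j(W)$ and $\mathcal X=(X_j,P)$.

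(i) The matrix $Z^{LS}=\mathcal X(\mathcal X'\mathcal X)^{-1}(I_K,0)'$ is feasible in (3). It has $a=0$, and its coefficient on $P$ has Frobenius norm at most $\sqrt K\Lambda^2$. Thus $\sqrt\rho\,s\le\sqrt K\Lambda^2$.

(ii) By (i),
$$
\omega s\le s+\sqrt s\,(\sqrt\rho\,s)^{1/2}\lesssim\tau. \tag{A.7}
$$
Hence $\|Va\|\le\chi\omega s\lesssim\tau$ and $\|\Upsilon d\|\lesssim\nu$, which bounds $Z_j-Z^*$.

Let $\vartheta$ stack $a_0$ and $A^{-1}g$. Then $Z_j=\mathcal X\vartheta+Y$, where $Y=Va+\Upsilon d-\Upsilon A^{-1}g$ and $\|Y\|\lesssim\tau+\nu+\nu\|\vartheta\|$. The constraints in (3) give $\vartheta=(\mathcal X'\mathcal X)^{-1}\{(I_K,0)'-\mathcal X'Y\}$, so that $\|\vartheta\|\lesssim1+\tau+\nu\|\vartheta\|$. Since $\nu\kappa^C\to0$, the last term can be absorbed on the left. Thus $\|\vartheta\|\lesssim1+\tau$ and $\|Y\|\lesssim\tau+\nu$. The identity $Z_j-Z^{LS}=\mathcal M_{\mathcal X}Y$ completes the proof of (ii).

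(iii) The difference in (A.5) equals
$$
Z_j'WR\gamma_j-Z^{*\prime}WEH_J\gamma_j+d'\Upsilon'Wu_j^\circ+a'\Pi_jV'Wu_j^\circ+a'(I-\Pi_j)V'Wu_j^\circ .
$$
The first term is $\lesssim\zeta(1+\tau)r$, by (ii). The second is $\lesssim\zeta(1+\tau)(\kappa T)^{-1/2}$, by (ii) and (A.3). The third is $\lesssim\zeta\{sT^{-1/2}+(\kappa T)^{-1/2}+r\}$, by (A.4), $\|d\|\lesssim1$ and $\|d\|/N\le sT^{-1/2}$. The fourth is at most $Cs\omega\zeta T^{-1/2}\lesssim\tau\zeta T^{-1/2}$, by (A.3) and (A.7).

For the fifth term, the columns of $\tilde P-\Upsilon$ lie in the span of $(X_j,F)$. By (4), therefore, $(I-\Pi_j)a=(I-\Pi_j)X'\Upsilon\mu$. Since $\tilde P'\tilde P\ge\Lambda^{-2}I$, (4) also gives $\|\mu\|\le\Lambda^2\|d\|/\rho\lesssim s\sqrt T/N$. By Lemma A.3(i) and (A.3), the fifth term is
$$
\lesssim\sqrt N(T^{-1/2}+r)\cdot\frac{s\sqrt T}{N}\cdot\zeta\sqrt{\frac NT}=s\zeta(T^{-1/2}+r).
$$
This proves (A.5). Then (A.6) follows from $\|Z^{*\prime}We_j\|\lesssim(1+\tau)\zeta T^{-1/2}$. ∎

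**Lemma A.5 (iteration).** *Every state in Step 3 is admissible. In the last round, $r\le C\kappa^Cm^{-1/4}T^{-1/2}$.*

*Proof.* Let $(J,\delta)$ be admissible and let $(J^+,\delta^+)$ be the next state. For $j\in J^+$, (A.2) gives $\delta_j^+=Z_j'u_j^*$. Apply (A.6) with $W=I$, $\Lambda=\kappa$ and $\tau\le2$, and average the squares over $j$. For large $m$,
$$
\|\delta^+\|_N\le C\kappa^C(T^{-1/2}+\nu\|\delta\|_N)\le C\kappa^CT^{-1/2}+\tfrac13\|\delta\|_N\le1/\kappa. \tag{A.8}
$$

It remains to count the units outside $J^+$. Let $\Pi$ be the orthogonal projector on the column space of $X'P$, which has dimension at most $M$. Since $\|\mathcal M_PX\|\le\|\mathcal M_PF\|\|\Gamma\|+\|V\|\le C\nu\sqrt N$ and $\nu^2N\ge1$,
$$
\sum_j\big(\|\Pi\iota_j\|_F^2+\|\mathcal M_PX\Pi\iota_j\|_F^2\big)\le M(1+\|\mathcal M_PX\|^2)\le C\nu^2N .
$$
The summand thus exceeds $\kappa^{-2}$ for at most $C\kappa^2\nu^2N\le N/(2\kappa)$ units.

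Take a regular unit $j$ that is not among these, and put $Z^\circ=X_j-X\Pi\iota_j$. Then $P'Z^\circ=0$, and
$$
X_j'Z^\circ=X_j'\mathcal M_PX_j-X_j'\mathcal M_PX\Pi\iota_j
$$
has a bounded inverse, by Lemma A.3(i). Hence $Z^\circ(X_j'Z^\circ)^{-1}$ is feasible in (3) with $d=0$. So $s_j\le C/\kappa\le1$ and $j\in J^+$. At most $N/\kappa$ units are left out, and the new state is admissible.

Iterating (A.8) $n$ times and using $3^{-n}\le1/T$, we find $\|\delta\|_N\le C\kappa^CT^{-1/2}$ in the last round. Now use $r\le\nu\|\delta\|_N$. ∎

From here on, all quantities refer to the last round and to unit $i$. With probability tending to one, $\Omega$ holds and $i$ is regular. Lemma A.4 then applies with $\Lambda=\max(\chi,C)=O_p(1)$. Moreover, $\nu=O_p(m^{-1/4})$ and $r=o_p(T^{-1/2})$. By Lemma A.4(i) and (A.6),
$$
s_i=O_p(\sqrt T/N),\qquad \tilde\beta_i-\beta_i=(1+s_i)\,O_p(T^{-1/2}). \tag{A.9}
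$$
By (A.3) and (A.4),
$$
P'u_i^*=A'F'u_i^\circ+\Upsilon'u_i^\circ+P'R\gamma_i=O_p(T^{-1/2}+N^{-1}). \tag{A.10}
$$
For non-random $\Phi$, Lemma A.1(a) gives
$$
\|P'V\Phi\|\le C\|F'V\Phi\|+N^{-1/2}\|E'V\Phi\|+r\|V\Phi\|=O_p(T^{-1/2}\|\Phi\|_F). \tag{A.11}
$$
In particular, $\tilde V=\mathcal M_P(F\Gamma_i+V_i)=V_i+o_p(1)$.

**Lemma A.6 (leverage).** *If $\ell_i\to0$, or if $\mathbf V_i$ is independent of $(\mathbf V_j)_{j\ne i}$, then $s_i=O_p(\sqrt{\ell_i}+N^{-1})$.*

*Proof.* Let $\Gamma_-$ be $\Gamma$ with its $i$th block set to zero. Define the non-random matrices
$$
a^\dagger=-\Gamma_-'(\Gamma_-\Gamma_-'+\rho I)^{-1}\Gamma_i,\qquad g^\dagger=\Gamma_i+\Gamma a^\dagger=\rho(\Gamma_-\Gamma_-'+\rho I)^{-1}\Gamma_i .
$$
Then $\|g^\dagger\|\le C$ and
$$
\|a^\dagger\|_F^2+\|g^\dagger\|_F^2/\rho\le K\ell_i\le CT/N^2 .
$$
Put $Z^\dagger=\mathcal M_P(X_i+Xa^\dagger)=X_i+Xa^\dagger+Pd^\dagger$, where
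$$
d^\dagger=-(P'P)^{-1}P'(Fg^\dagger+V_i+Va^\dagger).
$$
By (A.11) and $\sqrt{\rho T}=N$, we have $\|d^\dagger\|_F/\sqrt\rho=O_p(\sqrt{\ell_i}+N^{-1})$.

Both $P'Va^\dagger$ and $F'Va^\dagger$ are $O_p(T^{-1/2}\|a^\dagger\|_F)=O_p(1/N)$. Together with $\|\mathcal M_PF\|=o_p(1)$ and $\tilde V=V_i+o_p(1)$, this gives
$$
X_i'Z^\dagger=V_i'V_i+V_i'Va^\dagger+o_p(1).
$$
The middle term is always $O_p(\sqrt{\ell_i})$. Under independence it is $O_p(1/N)$ by Lemma A.1(a), because $Va^\dagger$ involves only the other units. In either case $(X_i'Z^\dagger)^{-1}=O_p(1)$. The matrix $Z^\dagger(X_i'Z^\dagger)^{-1}$ is feasible in (3), and the claim follows. ∎

**Lemma A.7 (weighting matrix).** $\zeta_i(\hat W-\Xi_i^{-1})=o_p(1)$. *Consequently, $\|\hat W-\Xi_i^{-1}\|=o_p(1)$ and $\zeta_i(\hat W)=O_p(1)$.*

*Proof.* By (A.2),
$$
\tilde e=\mathcal M_Pu_i^*-\tilde V(\tilde\beta_i-\beta_i). \tag{A.12}
$$
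We have $\|u_i^*-e_i\|\le C\nu$ and $\|e_i-T^{-1/2}\boldsymbol\varepsilon_i\|=O_p(T^{-1/2})$. With (A.9) and (A.10), this gives $\|\tilde e-T^{-1/2}\boldsymbol\varepsilon_i\|=O_p(m^{-1/4})$.

Let $\xi_t=\mathrm{cov}(\varepsilon_{i0},\varepsilon_{it})$. Assumption 2.1 implies $\sum_t(1+|t|)|\xi_t|\le C$. The variable $\boldsymbol\varepsilon_i'L_t\boldsymbol\varepsilon_i/T$ has mean $(1-|t|/T)\xi_t$ and variance at most $C/T$. Hence $\max_{|t|<\kappa}|\tilde e'L_t\tilde e-\xi_t|\le\kappa^{-2}$ with probability tending to one.

On this event, the matrix inverted in Step 4 equals $\Xi_i+\sum_{|t|<T}\theta_tL_t$, where
$$
|\theta_t|\le\bar\theta_t:=\kappa^{-2}\mathbb 1\{|t|<\kappa\}+|t||\xi_t|/\kappa .
$$
The $\bar\theta_t$ are non-random, and $\sum_t\bar\theta_t\le C/\kappa$. For large $m$, the Neumann series and the triangle inequality give
$$
\zeta_i(\hat W-\Xi_i^{-1})\le\sum_{k\ge1}\sum_{t_1,\dots,t_k}\bar\theta_{t_1}\cdots\bar\theta_{t_k}\,\zeta_i(\Xi_i^{-1}L_{t_1}\Xi_i^{-1}\cdots L_{t_k}\Xi_i^{-1}).
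$$
By (A.1), the right side has expectation at most $C\sum_{k\ge1}(C/\kappa)^k$, which tends to zero. ∎

## B Proof of the main theorems

### B.1 Proof of Theorem 3.1

**Parts (i) and (ii).** In view of (A.9) and Lemma A.6, it suffices to show that $\hat\beta_i-\beta_i=(1+s_i)O_p(T^{-1/2})$. When $s_i>1$, this is (A.9). We therefore work on the event $s_i\le1$.

Write $Z=Z_i$ and $\hat\Sigma=\tilde V'\tilde V$. The matrices $Z$, $\hat\Sigma$, $\hat\Sigma^{-1}$ and $\hat Q_i^{-1}$ are all $O_p(1)$ in norm. Substituting (A.12) in (5) gives
$$
\begin{aligned}
\hat\beta_i-\beta_i={}&(I-\hat Q_i^{-1}\hat\Sigma Z'\hat W\tilde V)(\tilde\beta_i-\beta_i)+\hat Q_i^{-1}\hat\Sigma Z'\hat Wu_i^*\\
&-\hat Q_i^{-1}\hat\Sigma Z'\hat WP(P'P)^{-1}P'u_i^* .
\end{aligned} \tag{B.1}
$$
The first two terms are $O_p(T^{-1/2})$, by (A.9), (A.6) and Lemma A.7.

For the third term, write
$$
Z=F\bar g+\bar Z,\qquad \bar g=\Gamma_ia_0+g,\qquad \bar Z=V(\iota_ia_0+a)+\Upsilon d .
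$$
Let $W$ be either of the symmetric matrices $I$ and $\hat W$. By (A.3) and the definition of $\zeta_i$,
$$
\|P'WV\|\le C\|F'WV\|+\|V'WEH_J\|+r\|W\|\|V\|=O_p(\sqrt{N/T})=o_p(\sqrt\rho).
$$
Also, $\|\iota_ia_0+a\|=O_p(1)$ and $\|\Upsilon d\|\le\nu\sqrt\rho$. Hence $P'W\bar Z=o_p(\sqrt\rho)$.

The matrix $P'F=A'+\Upsilon'F$ has a bounded inverse, so the constraint $P'Z=0$ gives $\bar g=-(P'F)^{-1}P'\bar Z=o_p(\sqrt\rho)$. It follows that $P'\hat WZ=o_p(\sqrt\rho)$. By (A.10) and $\sqrt\rho/N=T^{-1/2}$, the third term of (B.1) is
$$
\|P'\hat WZ\|\,O_p(T^{-1/2})+o_p(T^{-1/2}). \tag{B.2}
$$
Since also $\|P'\hat WZ\|=O_p(1)$, parts (i) and (ii) are proved.

**Part (iii).** By Lemma A.6, $s_i=o_p(1)$, so (B.1) holds with probability tending to one. By Lemma A.4(ii), both $Z$ and $Z^*$ equal
$$
\tilde V\hat\Sigma^{-1}+o_p(1)=V_i\hat\Sigma^{-1}+o_p(1).
$$
The first term of (B.1) is therefore $o_p(T^{-1/2})$. By Lemma A.1(a), $P'\hat WZ=A'F'\Xi_i^{-1}V_i\hat\Sigma^{-1}+o_p(1)=o_p(1)$. By (B.2), the third term is $o_p(T^{-1/2})$ as well.

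For the second term, note that $Z^*=V_ia_0+F\bar g$, and that the singular values of $(V_i,F)$ are bounded away from zero. Hence $a_0=\hat\Sigma^{-1}+o_p(1)$ and $\bar g=o_p(1)$. Recall that $V_i=X_i-F\Gamma_i$. Using (A.5), then (A.3) with $W=\hat W$, and then (A.3) with $W=\hat W-\Xi_i^{-1}$, we obtain
$$
\hat\Sigma Z'\hat Wu_i^*=V_i'\hat We_i+o_p(T^{-1/2})=V_i'\Xi_i^{-1}e_i+o_p(T^{-1/2}).
$$
Moreover, $\hat Q_i=V_i'\Xi_i^{-1}V_i+o_p(1)$. Up to $o_p(T^{-1/2})$, therefore, $\hat\beta_i-\beta_i$ equals
$$
(\mathbf V_i'W\mathbf V_i)^{-1}\mathbf V_i'W\boldsymbol\varepsilon_i,\qquad W=\mathcal M_{\mathbf D}\Xi_i^{-1}\mathcal M_{\mathbf D}.
$$
The error of the oracle has exactly the same form, with $W=\Xi_i^{-1/2}\mathcal M_{\Xi_i^{-1/2}(\mathbf D,\mathbf F)}\Xi_i^{-1/2}$.

In both cases $W-\Xi_i^{-1}$ is non-random, with bounded rank and bounded norm. By Lemma A.1, $\mathbf V_i'(W-\Xi_i^{-1})(\mathbf V_i,\boldsymbol\varepsilon_i)=O_p(1)$. Put $Q_i=\mathbf V_i'\Xi_i^{-1}\mathbf V_i/T$, whose eigenvalues lie in $[c,C]$ with probability tending to one. Then $\hat Q_i-Q_i=o_p(1)$, and both $\sqrt T(\hat\beta_i-\beta_i)$ and $\sqrt T(\hat\beta_i^{\,or}-\beta_i)$ equal
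$$
Q_i^{-1}T^{-1/2}\mathbf V_i'\Xi_i^{-1}\boldsymbol\varepsilon_i+o_p(1).
$$

It remains to prove normality. Like AZ, who follow Robinson and Hidalgo (1997), we condition on $\mathbf V_i$. For a unit vector $\lambda$, let $w=T^{-1/2}\Xi_i^{-1}\mathbf V_iQ_i^{-1/2}\lambda$. Then $w'\Xi_iw=1$, and
$$
w'\boldsymbol\varepsilon_i=\sum_{k,u}\varpi_{ku}\eta_{ku},\qquad \varpi_{ku}=\sum_{t\ge u}w_t\psi_{ik,t-u},\qquad \sum_{k,u}\varpi_{ku}^2=1 .
$$
The quadratic-form bound of Lemma A.1, applied to matrices of rank one, shows that the entries of $\Xi_i^{-1}\mathbf V_i$ have bounded fourth moments. Hence $\max_{k,u}|\varpi_{ku}|\le C\max_t|w_t|=O_p(T^{-1/4})$, and $\sum\varpi_{ku}^4\mathbb E\eta_{ku}^4=o_p(1)$. Lyapunov's theorem gives $w'\boldsymbol\varepsilon_i\xrightarrow{d}\mathcal N(0,1)$. The Cramér–Wold device and Slutsky's theorem complete the proof. ∎

### B.2 Proof of Corollary 3.2

The smallest eigenvalues of $\sum_j\Gamma_j\Gamma_j'$ and $\sum_{j\ne i}\Gamma_j\Gamma_j'$ differ by at most a constant. Under (a), therefore, $\max_i\ell_i\to0$.

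Let $\mathcal L$ be the matrix inside the norm in (1). The Woodbury identity gives $\Gamma_i'(\Gamma\Gamma'+\rho I)^{-1}\Gamma_i=\mathcal L(I+\mathcal L)^{-1}$, and so
$$
\|\Gamma_i'(\Gamma\Gamma'+\rho I)^{-1}\Gamma_i\|=\frac{\ell_i}{1+\ell_i}. \tag{B.3}
$$
Bounding each norm by the trace, we get
$$
\sum_i\frac{\ell_i}{1+\ell_i}\le\mathrm{tr}\{(\Gamma\Gamma'+\rho I)^{-1}\Gamma\Gamma'\}\le M .
$$
Every unit retained in (b) thus has $\ell_i/(1+\ell_i)\le M/k_N\to0$. Uniformity follows because Theorem 3.1 holds along every sequence of indices $i$. ∎

### B.3 Proof of Theorem 3.3

Here we use the original loadings and do not condition on the factors. Take $\mathbf D$ non-random, with $\alpha_j=0$ and $\Delta_j=0$. Let $f_t\in\mathbb R^M$, $v_t\in\mathbb R^{NK}$ and $\eta_t\in\mathbb R^N$ be standard normal, independent of each other and over $t$. The stacked regressors are $x_t=\Gamma'f_t+v_t$. Under $\mathbb P_0$, all slopes are zero and $y_{jt}=b_j'f_t+\eta_{jt}$.

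*The alternative.* Let $\delta$ be a leading eigenvector of the matrix in (B.3), scaled so that $\|\delta\|^2=(1+\ell_i)/T$. Put
$$
q=-(\Gamma\Gamma'+\rho I)^{-1}\Gamma_i\delta,\qquad w=\iota_i\delta+\Gamma'q .
$$
By (B.3),
$$
\|w\|^2+\rho\|q\|^2=\|\delta\|^2-\delta'\Gamma_i'(\Gamma\Gamma'+\rho I)^{-1}\Gamma_i\delta=1/T .
$$
Hence $\|w\|^2\le1/T$ and $\|q\|\le1/N$. Also, $\|\delta\|^2\le T^{-1}+CN^{-2}\to0$.

Under $\mathbb P_1$, only the outcome equation of unit $i$ changes. Its slope is $\delta$, its loading is $\bar b=b_i-\Gamma_i\delta+q$, and its error is
$$
\varepsilon_{it}=\sigma\eta_{it}-\sum_{j\ne i}q'b_j\,\eta_{jt},
$$
where $\sigma^2=1+O(1/N)$ is chosen below. Since $\sum_j|q'b_j|\le C$ and $\bar b-b_i\to0$, Assumptions 2.1–2.4 hold for large $m$. Since $\mathrm{var}(\varepsilon_{it})\to1$, the oracle has the limit $\mathcal N(0,I_K)$ under both models.

*The divergence.* Let $z_t=(x_t,(y_{jt})_{j\ne i})$, which has the same law under both models. Under $\mathbb P_1$,
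$$
y_{it}=b_i'f_t+w'v_t+q'\phi_t+\sigma\eta_{it},\qquad \phi_t=f_t-\Gamma v_t-\sum_{j\ne i}b_j\eta_{jt}.
$$
We have $\mathrm{cov}(\phi_t,x_t)=\Gamma-\Gamma=0$, and $\mathrm{cov}(\phi_t,y_{jt})=b_j-b_j=0$ for $j\ne i$. So $\phi_t$ is independent of $z_t$. The two conditional means of $y_{it}$ given $z_t$ thus differ by $\mathbb E(w'v_t\mid z_t)$, whose second moment is at most $\|w\|^2\le1/T$.

Next,
$$
\Sigma_f:=\mathrm{var}(f_t\mid z_t)=\Big(I+\Gamma\Gamma'+\sum_{j\ne i}b_jb_j'\Big)^{-1}
$$
has norm $O(1/N)$. Substituting $\eta_{jt}=y_{jt}-b_j'f_t$ for $j\ne i$ shows that, under $\mathbb P_1$, $y_{it}$ equals a function of $z_t$ plus $g'f_t+\sigma\eta_{it}$. Here $g=\bar b+\sum_{j\ne i}b_jb_j'q$ is bounded. Choose
$$
\sigma^2=1+b_i'\Sigma_fb_i-g'\Sigma_fg=1+O(1/N).
$$
The conditional variance of $y_{it}$ is then $1+b_i'\Sigma_fb_i\ge1$ under both models. Summing over the $T$ independent periods, the Kullback–Leibler divergence satisfies
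$$
\mathrm{KL}(\mathbb P_1\,\|\,\mathbb P_0)\le T\|w\|^2/2\le1/2. \tag{B.4}
$$

*Part (i).* By (B.4) and Pinsker's inequality, the total variation distance between the models is at most $1/2$. The events $\|\check\beta\|<\|\delta\|/2$ and $\|\check\beta-\delta\|<\|\delta\|/2$ are disjoint. The two probabilities in (i) therefore sum to at least $1/2$.

*Part (ii).* Tightness and part (i) imply that $\ell_i$ is bounded. Pass to a subsequence along which $\sqrt T\delta\to\delta_\infty$, with $\|\delta_\infty\|^2=1+\limsup\ell_i$. The law of $\sqrt T\check\beta$ converges to $\mathcal N(0,\Sigma)$ under $\mathbb P_0$ and to $\mathcal N(\delta_\infty,\Sigma)$ under $\mathbb P_1$.

Kullback–Leibler divergence does not increase under measurable maps, and it is jointly lower semicontinuous under weak convergence. Thus (B.4) gives $\delta_\infty'\Sigma^{-1}\delta_\infty\le1$, and hence $\lambda_{\max}(\Sigma)\ge\|\delta_\infty\|^2$. ∎
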